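# LONG HORIZONS IN SPARSE CONTROL OF THE HEAT EQUATION WITH A MIXED CONSTRAINT: A PRIORI BOUNDS, OVERSHOOT, AND A log log T CORRECTION TO BRAMSON'S DELAY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The sparse control problem of Casas and Tröltzsch for the heat equation with a mixed control-state constraint is studied for large final times $T$. Their a priori bounds grow at least like $e^T$. For bounded data, and under their feasibility assumption, optimal controls are shown to be bounded independently of $T$ on each fixed domain. On large cubes in $\mathbb R^N$, with a Gaussian initial state, they are bounded by $CT^{N/2}$. For $N\ge2$ this exponent cannot be improved: on a cube of side $8T$, with no upper control bound and sparse parameter at most $T/2$, the optimal control for the constant target $1$ has height $T^{N/2-o(1)}$. For this example the optimal value is determined up to $O(T^N)$ in every dimension. In a mean square sense, the optimal state is a front of speed $2$ with delay $\frac{N+2}2\log T-\log\log T$.

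## 1. Introduction.

For a bounded Lipschitz domain $\Omega\subset\mathbb R^N$ with boundary $\Gamma$, a final time $T\ge2$ and $Q=\Omega\times(0,T)$, we consider the problem

$$\min J(u):=\iint_Q\Big(\frac12|y-y_Q|^2+\frac\nu2u^2+\kappa|u|\Big)\,dx\,dt,\tag{1.1}$$

where the state $y=y_u$ solves

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad\partial_ny=0\ \text{ on }\Gamma\times(0,T),\qquad y(\cdot,0)=y_0,\tag{1.2}$$

and the control obeys

$$u_a\le u\le u_b,\qquad u\le y\qquad\text{a.e. in }Q.\tag{1.3}$$

Here $\nu>0$, $\kappa>0$ and $u_a\le0<u_b\le\infty$ are constants. The data are normalized by $0\le y_0\le1$ and $|y_Q|\le1$.

**Remark 1.1.** For a constant $y_0=u_d$, subtracting $u_d$ from state and target gives the problem of Casas and Tröltzsch [7], with the constraint $u\le u_d+y$. A non-constant $y_0$ corresponds to the non-homogeneous initial condition that they mention as a variant. Bounded data can be normalized by dividing $u,y,y_0,y_Q,u_a,u_b,\kappa$ by a common factor.

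In [7], the feasible controls and suitable Lagrange multipliers are bounded in $L^\infty(Q)$, uniformly in $\kappa$. These bounds underlie the sparsity theorem of that paper. They come from comparison with $\partial_t-\Delta-1$ and contain a factor $e^T$. We ask how much of this growth is real for the optimal solution.

On a fixed domain, optimal controls do not grow at all (Theorem 2.3). If all states stay above some $\delta>0$ and $u_b\ge1$, the worst-case order of the multipliers is $\min\{e^T,1/\delta\}$ (Theorem 2.4 and Example 2.5). On large cubes with a Gaussian initial state, the control bound improves to $CT^{N/2}$ for all targets.

Our main results concern the target $y_Q=1$ on such a cube. Theorem 3.1 gives a lower bound for the cost and a matching construction, uniformly in $\kappa\le T$ and in all large $u_b$. It locates the optimal state, in mean square, behind the front

$$|x|=2t-\tfrac{N+2}2\log T+\log\log\min\{u_b,T\}.\tag{1.4}$$

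The last term is gained by overshooting the target at early times. Theorem 3.2 shows that, for $N\ge2$, $\kappa\le T/2$ and $u_b=\infty$, the optimal control reaches $T^{N/2}$ up to a power of $\log T$.

Regular multipliers for bottleneck constraints were obtained in [1]. Semilinear problems are treated in [6, 8, 11] and infinite horizons in [14]. For estimates uniform in $T$ without such constraints, see the turnpike theory in [13]. To our knowledge, the dependence on $T$ has not been determined before for (1.1)–(1.3).

The first logarithm in (1.4) is the delay of Fisher–KPP fronts, found by Bramson [3] for $N=1$ and by Gärtner [9] for general $N$. We borrow the use of absorbing barriers from [9] and from Hamel, Nolen, Roquejoffre and Ryzhik [10]. An iterated logarithm is also known there: initial data of size $\varepsilon$ delay a one-dimensional front by $\log\varepsilon^{-1}-\log\log\varepsilon^{-1}+O(1)$. This was predicted by Brunet and Derrida [5] and proved by Mytnik, Roquejoffre and Ryzhik [12], and our construction uses the same mechanism. These works concern one prescribed feedback $u=f(y)$. The control problems in [2, 4] concern travelling profiles of prescribed speed.

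Two difficulties arise here. First, the lower bound must cover all feasible controls, whose states need not saturate at any level. We replace saturation by an $L^1$–$L^2$ inequality ahead of the front, proved in the Appendix. Second, the optimal value alone does not identify the height of the overshoot, because $\log\log T^c=\log\log T+O(1)$. We therefore build a competitor from the slack in the mixed constraint of the optimal control itself.

The example uses a non-constant initial state and a domain that grows with $T$. By Theorem 2.3, an unbounded overshoot is impossible on a fixed domain. We do not determine the exact power of $\log T$ in the overshoot, nor the exponent for $N=1$.

## 2. Bounds for arbitrary targets.

### 2.1. The optimal control.

We denote the Neumann heat semigroup by $e^{t\Delta}$ and write $y_u=e^{t\Delta}y_0+Su$. The norm of $L^2(Q)$ is $\|\cdot\|$ and that of $L^q(\Omega)$ is $\|\cdot\|_q$. Let $c_\Omega$ be the norm of $e^\Delta:L^1(\Omega)\to L^\infty(\Omega)$. For cubes of side at least $1$, it is bounded in terms of $N$.

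For feasible $u$, the comparison principle gives

$$y(t)\le e^{t-s}e^{(t-s)\Delta}y(s),\qquad0\le s\le t\le T.\tag{2.1}$$

The feasible set is thus bounded in $L^\infty(Q)$. It is closed and convex and contains $0$. Hence there is a unique optimal control $\bar u$, with state $\bar y$. The following is Assumption 3.2 of [7].

**Assumption 2.1.** The constant control $u_a$ is feasible.

Integrating $u_a\le e^{T\Delta}y_0+Tu_a$ over $\Omega$, we see that it implies

$$|u_a|\,T\le2\|y_0\|_1/|\Omega|\le2.\tag{2.2}$$

The next variation is a parabolic version of the time shifts that yield constancy of the Hamiltonian for ordinary differential equations.

**Lemma 2.2 (Delay variation).** *Let $0\le t_0<T$, $\bar y(t_0)\ge0$ and $D>0$. Define $u^D(t)=\bar u(t)$ for $t<t_0$, $u^D(t)=0$ for $t_0<t<t_0+D$, and $u^D(t)=e^{D\Delta}\bar u(t-D)$ afterwards. Then $u^D$ is feasible and, as $D\to0$,*

$$0\le J(u^D)-J(\bar u)\le D\int_{t_0}^T\!\!\int_\Omega(y_Q-\bar y)\,\bar u\,dx\,dt+o(D).\tag{2.3}$$

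*Proof.* For $t>t_0$, the state is

$$y^D(t)=\bar y(t)-\int_{\max\{t_0,t-D\}}^te^{(t-s)\Delta}\bar u(s)\,ds.$$

It equals $e^{(t-t_0)\Delta}\bar y(t_0)\ge0$ up to time $t_0+D$, and $e^{D\Delta}\bar y(t-D)$ afterwards. Since $e^{D\Delta}$ preserves order and constants, $u^D$ is feasible. Since $e^{D\Delta}$ is a contraction in $L^1$ and $L^2$, the control costs do not increase. Finally, $(\bar y-y^D)/D\to\bar u\,1_{\{t>t_0\}}$ in $L^2(Q)$. □

**Theorem 2.3 (Bounds for the optimal control).** *Let Assumption 2.1 hold.*

*(i) The functions $|\bar u|$ and $|\bar y|$ are bounded by a constant that depends only on $\Omega$.*

*(ii) If $y_0\le e^{-|x|^2/4}$, they are bounded by $C(1+c_\Omega^{1/2}T^{N/2})$, where $C$ depends only on $N$.*

*Proof.* Put $m_0=\|y_0\|_1$ and $U=\|\bar u\|_{L^1(Q)}$, so that $\|\bar y(t)\|_1\le m_0+U$. Where $\bar y<0$, also $\bar u<0$. Hence $\bar y\bar u\ge u_a\bar y_+$, and (2.2) gives

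$$\int_t^T\!\!\int_\Omega\bar y\bar u\ge-2(m_0+U)\qquad\text{for all }t.\tag{2.4}$$

Lemma 2.2 with $t_0=0$ yields $\iint_Q\bar y\bar u\le U$. By the energy inequality,

$$\|\bar y(t)\|_2^2\le m_0+2\int_0^t\!\!\int_\Omega\bar y\bar u\le5m_0+6U.$$

Integration of (1.2), together with (2.2), gives $U\le\|\bar y_+(T)\|_1+3m_0$. Therefore

$$\sup_t\|\bar y(t)\|_2^2\le23m_0+6\|\bar y_+(T)\|_1.\tag{2.5}$$

By the Cauchy–Schwarz inequality, both $\sup_t\|\bar y(t)\|_2^2$ and $U$ are at most $C|\Omega|$.

In case (ii), testing (1.2) with $e^{2|x|}\bar y_+$ and using $\bar u\le\bar y$ gives $\|e^{|x|}\bar y_+(t)\|_2\le Ce^{2t}$. Splitting $\Omega$ at $|x|=3T$, we find $\|\bar y_+(T)\|_1\le CT^{N/2}\|\bar y(T)\|_2+C$. Now (2.5) yields $\sup_t\|\bar y(t)\|_2\le CT^{N/2}$.

By (2.1), $\bar u\le\bar y\le e\max\{1,c_\Omega^{1/2}\sup_t\|\bar y(t)\|_2\}$. By (2.2), both $\bar u$ and $\bar y$ are at least $-2$. This proves (i) and (ii). □

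### 2.2. Lagrange multipliers.

Non-negative functions $\mu_1,\mu_2\in L^2(Q)$ are Lagrange multipliers if $\mu_1(\bar u-u_b)=\mu_2(\bar u-\bar y)=0$ and $\bar u$ minimizes

$$\mathcal L(u)=J(u)+\iint_Q\big(\mu_1(u-u_b)+\mu_2(u-y_u)\big)$$

over $u\ge u_a$. Terms with $\mu_1$ are omitted if $u_b=\infty$. For constant $y_0>0$ and $u_a<0$, bounded multipliers exist under Assumption 2.1 by [7, Theorem 3.4].

Let $p$ solve $-\partial_tp-\Delta p=y_Q-\bar y+\mu_2$, $\partial_np=0$, $p(T)=0$. For some $\lambda$ with $|\lambda|\le1$ and $\lambda\bar u=|\bar u|$, minimality gives

$$\mu_1+\mu_2\ge p-\nu\bar u-\kappa\lambda,\qquad\text{with equality where }\bar u>u_a.\tag{2.6}$$

**Theorem 2.4 (Bounds for the multipliers).** *Suppose that $e^{t\Delta}y_0+tu_a\ge\delta>0$ in $Q$. Then, with $C_\Omega$ depending only on $\Omega$, all Lagrange multipliers satisfy*

$$\mu_1+\mu_2\le\min\Big\{e^T,\ C_\Omega\Big(\nu+\frac1{\min\{\delta,u_b\}}\Big)\Big\}.$$

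*Proof.* Assumption 2.1 holds, $\delta\le1$, and all feasible states are at least $\delta$. Hence

$$J(\bar u)\le\mathcal L(u^D)\le J(u^D)-\min\{\delta,u_b\}\int_{t_0}^{t_0+D}\|(\mu_1+\mu_2)(t)\|_1\,dt.$$

By (2.3), (2.4) and $U\le C|\Omega|$, we get $\|(\mu_1+\mu_2)(t_0)\|_1\le C|\Omega|/\min\{\delta,u_b\}$ for a.a. $t_0$.

Put $q=(p-\kappa)_+$. Where $\mu_1+\mu_2>0$, we have $\bar u>0$. So (2.6) shows

$$\mu_1+\mu_2\le q\le\mu_1+\mu_2+\nu\bar y.$$

By Kato's inequality, $-\partial_tq-\Delta q\le1+q$. Comparison gives $1+q\le e^{T-t}$ and, for $t\le T-1$, also $1+q(t)\le e(1+c_\Omega\|q(t+1)\|_1)$. The claim follows from Theorem 2.3(i). □

**Example 2.5.** Take $y_Q=1$, $y_0=e^{-T}/2$, $u_a=-y_0/(2T)$ and $u_b\ge1$, so that $\delta=e^{-T}/4$. Then $\bar u\le\bar y\le1/2$, $\mu_1=0$ and $\mu_2\ge(p-\kappa-\nu/2)_+$. Comparison with the equation $-p'=\frac12+(p-\kappa-\nu/2)_+$ yields

$$\|\mu_2\|_{L^\infty(Q)}\ge\tfrac12\big(e^{T-2\kappa-\nu}-1\big).$$

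For fixed $\kappa$ and $\nu$, both orders $e^T$ and $1/\delta$ are thus attained.

## 3. The optimal front and the overshoot.

### 3.1. Main results.

From now on,

$$\Omega=(-4T,4T)^N,\qquad y_0=e^{-|x|^2/4},\qquad y_Q=1,\qquad0<\kappa\le T.\tag{3.1}$$

Assumption 2.1 holds for $u_a=0$ and for all sufficiently small $|u_a|$. The positive constants $c,C,T_0$ depend only on $N$ and $\nu$. We always assume $\min\{u_b,T\}\ge T_0$, with $T_0$ sufficiently large, and put

$$\alpha=\tfrac{N+2}2,\qquad\ell=\log\min\{u_b,T\},\qquad b_*=\alpha\log T-\log\ell,\qquad z=|x|-2t.$$

Let $a(t)=1-\kappa/(T-t)$ for $t<T-\kappa$, and $a(t)=0$ otherwise. For a delay $b\in[0,\alpha\log T]$, we define an arrival time, an ideal front and its energy by

$$\tau(x)=\frac{|x|+b}2,\qquad Y_b(x,t)=a(\tau(x))\,1_{\{t>\tau(x)\}},$$

$$\Pi(b)=\frac12\|Y_b\|^2=\frac12\int_{\{\tau<T-\kappa\}}\frac{(T-\kappa-\tau)^2}{T-\tau}\,dx.$$

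We work with the gain $G(u)=\frac12|Q|-J(u)$.

**Theorem 3.1 (Optimal value and optimal state).** *For the data (3.1), any $u_a\le0$ and $\min\{u_b,T\}\ge T_0$, we have*

$$|G(\bar u)-\Pi(b_*)|\le CT^N,\qquad\|\bar y-Y_{b_*}\|^2\le CT^N.\tag{3.2}$$

*In particular, for fixed $\kappa$ and with $\omega_N$ the volume of the unit ball,*

$$J(\bar u)=\frac{|Q|}2-\frac{2^{N-1}\omega_N}{N+1}\,T^{N+1}+2^{N-2}\omega_N\,T^N\Big(\frac{N+2}2\log T-\log\log\min\{u_b,T\}\Big)+O(T^N).\tag{3.3}$$

**Theorem 3.2 (Overshoot).** *In addition, let $N\ge2$ and $\kappa\le T/2$, and let Assumption 2.1 hold. Then*

$$\min\big\{u_b,\ T^{N/2}(\log T)^{-4N-19}\big\}\le\operatorname*{ess\,sup}_Q\bar u\le\min\{u_b,\ CT^{N/2}\}.$$

Both proofs are completed in Section 4.

**Remark 3.3.** For $\kappa\le T/2$ we have $\|Y_b-Y_{b'}\|^2\ge c|b-b'|T^N$, so (3.2) determines the delay up to $O(1)$. The sparse parameter lowers the front and stops it at time $T-\kappa$, but it does not enter the delay.

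For fixed $\kappa$, (3.3) also shows that every fixed finite $u_b\ge T_0$ increases the optimal cost by an amount of order $T^N\log\log T$, compared with $u_b=\infty$. Every fixed bounded feedback of Fisher–KPP type loses at least this much.

### 3.2. A lower bound for the cost.

From $-\Pi'(b)=\frac14\int_{\{\tau<T-\kappa\}}(1-\kappa^2(T-\tau)^{-2})\,dx$, we obtain

$$0\le-\Pi'(b)\le CT^N,\qquad\text{and}\qquad-\Pi'(b)\ge cT^N\ \text{ if }\kappa\le T/2.\tag{3.4}$$

We fix a standard mollifier $\eta$ supported in the unit ball. All convolutions are in $x$.

Call a function $F$ on $\mathbb R^N$ *simple* if $|F|\le1$ and there is a ball $B$, centered at $0$ and of radius at most $2T$, with the following properties. Outside $B$, the function is constant. In $B$, it has the form $f(|x|)$ or $f(|x|)x/|x|$ with $f$ monotone.

A simple function has total variation at most $CT^{N-1}$. Hence, if $E$ is $\eta*F-F$ or a first derivative of $\eta*F$, then

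$$|E|\le C,\qquad\|E\|_1+\|E\|_2^2\le CT^{N-1}.\tag{3.5}$$

**Lemma 3.4 (Approximate adjoint state).** *Let $0\le b\le\alpha\log T$ and $\theta=\min\{\tau,T-\kappa\}$. There is a function $p$ with*

$$0\le p\le\kappa,\qquad\kappa-p\le t,\qquad\kappa-p\le1+|t-\tau|\ \text{ for }t\le T-\kappa,\tag{3.6}$$

*such that every $u\in L^2(Q)$ and its state $y$ satisfy*

$$G(u)=\Pi(b)-\frac12\|y-Y_b\|^2-\frac\nu2\|u\|^2-\iint_Q(\kappa|u|-pu)+\iint_{\{t<\theta\}}y+\mathcal R,\tag{3.7}$$

*where $|\mathcal R|\le C(T^N+T^{N/2}\|y-Y_b\|)$.*

*Proof.* Put $g=\kappa(T-\theta)^{-1}1_{\{t>\theta\}}$. Then $0\le g\le1$ and $1-Y_b=1_{\{t<\theta\}}+g$ a.e. Define $p_0=\int_t^Tg\,ds$ and $p=\eta*p_0$. Since $\kappa-p_0=\int_0^tg\,ds\le(t-\theta)_+$, we have (3.6).

Fix $t$. In the ball $\{\tau<\min\{t,T-\kappa\}\}$,

$$g=\frac\kappa{T-\tau},\qquad\nabla p_0=\frac{\kappa(T-t)}{2(T-\tau)^2}\,\frac x{|x|}.$$

Outside this ball, $g$ is constant and $\nabla p_0=0$. Both functions are therefore simple, and $\partial_np=0$. By (3.5),

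$$-\partial_tp-\Delta p=g+E,\qquad\|E\|_{L^1(Q)}+\|E\|^2\le CT^N.$$

Integration by parts gives $\iint_Qgy=\iint_Qpu+\mathcal R$, where $\mathcal R=\kappa\|y_0\|_1-\iint_QEy$. This remainder has the stated bound because $0\le Y_b\le1$ and $\kappa\le T$. It remains to integrate the identity

$$y-\tfrac12y^2=\tfrac12Y_b^2-\tfrac12(y-Y_b)^2+(1-Y_b)y.\qquad\square$$

The constraints enter through the next inequality, whose proof is in the Appendix.

**Lemma 3.5 (Mass ahead of the front).** *Let $Z=\{(x,t)\in Q:z>-b_*\}$. The state of every feasible control satisfies*

$$\iint_Zy_+\le C\big(T^N+T^{N/2}\|y\|_{L^2(Z)}\big).$$

**Corollary 3.6.** *Every feasible control satisfies*

$$G(u)\le\Pi(b_*)-\tfrac14\|y_u-Y_{b_*}\|^2+CT^N.$$

*Proof.* Take $b=b_*$ in (3.7). We have $\kappa|u|-pu\ge0$, $\{t<\theta\}\subset Z$, and $Y_{b_*}=0$ in $Z$. Apply Lemma 3.5 and Young's inequality. □

## 4. Construction of competitors.

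### 4.1. Explicit subsolutions.

Let $0\le R\le T$ and $r=|x|-R$. Let $s$ be a translate of $t$ that ranges in a subinterval of $[1,T+1]$. Let $\gamma(s)\ge0$ be smooth and concave, with $m:=\gamma-s\gamma'>0$. If $R>0$, we also require $\gamma<2s$. Define

$$\xi=r-2s+\gamma,\qquad\Phi=s^{-N/2}e^{s-r^2/(4s)}\,\frac{1-e^{-m\xi_+/s}}m.\tag{4.1}$$

We shall often use the identity $s-r^2/(4s)=-(r-2s)-(r-2s)^2/(4s)$.

**Lemma 4.1.** *Let $\chi(t)\ge0$ be Lipschitz and non-increasing. If $u=\chi\Phi$ on $(t',t'')$ and $y_u(t')\ge\chi(t')\Phi(t')$, then $u\le y_u$ on $(t',t'')$.*

*Proof.* Where $\xi>0$, write $\Phi=Eh$ with

$$E=s^{-N/2}e^{s-r^2/(4s)},\qquad h=\int_0^{\xi/s}e^{-m\sigma}\,d\sigma.$$

We have $E_s-E_{rr}-\frac{N-1}rE_r=E$ and $E_r=-\frac r{2s}E$. Consequently,

$$(\partial_t-\Delta-1)\Phi=(N-1)\Big(\frac1r-\frac1{|x|}\Big)E_rh-\frac{N-1}{|x|}Eh_r+E\Big(h_s+\frac rsh_r-h_{rr}\Big).$$

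The first two terms are non-positive. Since $(\partial_s+\frac rs\partial_r)(\xi/s)=-m/s^2$ and $m'=-s\gamma''\ge0$, we also have

$$h_s+\frac rsh_r-h_{rr}=-m'\int_0^{\xi/s}\sigma e^{-m\sigma}\,d\sigma\le0.$$

The kink of $\Phi$ at $\xi=0$, and the possible kink at $x=0$ when $R=0$, contribute non-negative measures to $\Delta\Phi$. On $\Gamma$ we have $\Phi_r/\Phi\le-r/(2s)+1/\xi<0$, so $\partial_n\Phi\le0$.

Thus $\chi\Phi$ is a weak subsolution of the Neumann problem with right-hand side $u=\chi\Phi$. The comparison principle gives the claim. □

For $L\ge1$, the choice $R=0$, $s=t+1$, $\gamma\equiv L$ and $\chi=L/e$ gives the control

$$w_L=s^{-N/2}\,e^{1-z-(z-2)^2/(4s)}\big(1-e^{-L(z-2+L)_+/s}\big).\tag{4.2}$$

It satisfies $w_L(0)\le y_0$. With the notation $\|f\|_*=\|f\|_1+\|f\|_2$, we obtain

$$0\le w_L\le\min\{y_{w_L},e^L\},\qquad\|w_L(t)\|_*\le Ce^L(1+t)^N.\tag{4.3}$$

### 4.2. A travelling control.

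By reflection, the Neumann kernel of the cube dominates the Gaussian kernel and is at most $Ct^{-N/2}$ for $t\le T$. Hence

$$\int_0^T\|e^{t\Delta}f\|_2^2\,dt\le CI_T\|f\|_*^2,\qquad I_T:=\int_0^T(1+t)^{-N/2}\,dt.\tag{4.4}$$

We have $I_T\le C\sqrt T$, and $I_T\le C\log T$ if $N\ge2$. Testing the heat equation with the time derivative shows that $\partial_tS$ is a contraction in $L^2(Q)$.

**Lemma 4.2.** *For $0\le b\le\alpha\log T$, we have $\|\partial_tSY_b-Y_b\|^2\le CT^N$.*

*Proof.* At each time, $Y_b$ and $Y_b\nabla\tau$ are simple. By (3.5), we may replace $Y_b$ by $\tilde Y=\eta*Y_b$, for which $\partial_tS\tilde Y-\tilde Y=S\Delta\tilde Y$.

In the sense of distributions, $\nabla Y_b=F-\partial_t(Y_b\nabla\tau)$, where $F=a'(\tau)\nabla\tau\,1_{\{t>\tau\}}$. The function $D=\operatorname{div}(\eta*(Y_b\nabla\tau))$ vanishes at $t=0$, so

$$S\Delta\tilde Y=S\operatorname{div}(\eta*F)-\partial_tSD.$$

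By (3.5), $\|\partial_tSD\|^2\le\|D\|^2\le CT^N$. The energy inequality and the bound $|a'(t)|(T-t)\le1$ give

$$\|S\operatorname{div}(\eta*F)\|^2\le\iint_Q(T-t)|F|^2\le\int_{\{\tau<T\}}a'(\tau)^2(T-\tau)^2\,dx\le CT^N.\qquad\square$$

**Lemma 4.3 (Continuation by a front).** *Let $1\le K\le t_1\le T^{1/4}$, with $t_1$ larger than a constant depending on $N$. Let $u\ge0$ be a bounded control on $(0,t_1)$ with $\|u(t)\|_*\le A$, where $A\ge1$. Suppose that, at $t=t_1$,*

$$y_u\ge2^{\alpha+1}K\,t_1^{-\alpha}\,(z+\alpha\log t_1)_+\,e^{-z-z^2/(2t_1)}.\tag{4.5}$$

*Then $u$ can be extended to $(0,T)$ so that $0\le u\le\min\{1,y_u\}$ for $t>t_1$ and*

$$G(u)\ge\Pi(\alpha\log T-\log K)-CT^N-CI_T\,t_1^2A^2.\tag{4.6}$$

*Proof.* (i) *The extension.* Put $b=\alpha\log T-\log K$. In (4.1), choose

$$R=t_1,\qquad s=t-t_1/2,\qquad\gamma=\alpha\log s-\log K.$$

For $t\ge t_1$ we have $K\le2s$. Since $t_1$ is large, $m=\gamma-\alpha>0$ and $\gamma<2s$. Moreover, $\xi=z+\gamma$ and $-\partial_t\xi=2-\alpha/s\in[1,2]$.

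The function $\Psi=2K\Phi$ vanishes for $\xi\le0$, and

$$\Psi=2\xi e^{-\xi}\;e^{-z^2/(4s)}\;\frac{1-e^{-m\xi/s}}{m\xi/s}\le2\xi e^{-\xi}\le1\qquad\text{for }\xi>0.\tag{4.7}$$

At $t=t_1$, it is bounded by the right-hand side of (4.5). We set $u=a(t)\Psi$ for $t>t_1$. Lemma 4.1 yields $u\le y_u$ there.

(ii) *Two integrals of $\Psi$.* We have $2(\tau-t)=\xi+\alpha\log(T/s)$. Therefore (4.7) gives

$$\int_{t_1}^T\!\!\int_\Omega(1+|t-\tau|)\Psi\le CT^{N-1}\int_0^T\Big(1+\log\frac Ts\Big)ds\le CT^N.\tag{4.8}$$

Next, let $M(x)=\int_{t_1}^T\Psi\,dt$, so that $0\le M\le2$. For $\xi>0$, we have $|z|\le\xi+\alpha\log s$ and $m\le\alpha\log s$. Thus (4.7) implies

$$\big|\Psi-\xi e^{-\xi}|\partial_t\xi|\big|\le Ct^{-3/4}e^{-\xi/2}.$$

If $4t_1\le|x|\le2T-b$, then $\xi\ge|x|/2$ for $t\le|x|/4$, and $\xi\le0$ at $t=T$. Integrating in time and using $\int_0^\infty\xi e^{-\xi}d\xi=1$, we get

$$|M(x)-1|\le C|x|^{-3/4}\qquad\text{for }4t_1\le|x|\le2T-b.\tag{4.9}$$

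(iii) *The state.* Let $u_1=u1_{\{t>t_1\}}$ and $V(t)=\int_0^tu_1$. Then

$$(V-MY_b)(x,t)=\int_{t_1}^T\Psi(x,t')\big[a(t')1_{\{t>t'\}}-a(\tau)1_{\{t>\tau\}}\big]\,dt'.$$

As a function of $t$, the bracket has one sign, because $a$ is non-increasing. Its integral over $(0,T)$ is $(T-\kappa-t')_+-(T-\kappa-\tau)_+$, which has modulus at most $|t'-\tau|$. Since $|V-MY_b|\le2$, (4.8) yields $\|V-MY_b\|^2\le CT^N$.

Put $f(x)=(M-1)a(\tau)1_{\{|x|<4t_1\}}$. By (4.9),

$$\|(M-1)Y_b-f\|^2\le CT\int_{\{1<|x|<2T\}}|x|^{-3/2}dx+Ct_1^N(t_1+\log T)\le CT^N.$$

Hence $\|V-Y_b-f\|^2\le CT^N$. Now $Su_1=\partial_tSV$ and $\partial_tSf=e^{t\Delta}f$. Lemma 4.2 and (4.4) give

$$\|Su_1-Y_b\|^2\le CT^N+CI_Tt_1^{2N}\le CT^N.$$

We estimate the contributions of $y_0$ and $u-u_1$ by (4.4) as well, and obtain

$$\|y_u-Y_b\|^2\le CT^N+CI_Tt_1^2A^2.$$

(iv) *The gain.* The function $u_1$ vanishes for $t>T-\kappa$. By (3.6) and (4.8),

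$$\|u\|^2+\iint_Q(\kappa-p)u\le CT^N+Ct_1^2A^2.$$

Since $u\ge0$ and $y_u\ge0$, (3.7) now gives (4.6). □

### 4.3. Proofs of the main results.

*Proof of Theorem 3.1.* Let $L=\ell/8$ and $t_1=L^2$, and take $u=w_L$ on $(0,t_1)$. By (4.3), all constraints hold on this interval.

Consider $t=t_1$ and a point with $\zeta:=z+\alpha\log t_1>0$. As $L$ is large, $\zeta\le z-2+L$ and $L\zeta/t_1\le1+|z|/\sqrt{t_1}$. The inequality $1-e^{-\sigma}\ge\sigma/(1+\sigma)$ shows that the last factor in (4.2) is at least $cL\zeta t_1^{-1}e^{-z^2/(6t_1)}$. Also $(z-2)^2/(4s)\le z^2/(3t_1)+C$. Therefore

$$y_u\ge w_L\ge cL\,t_1^{-\alpha}\,\zeta\,e^{-z-z^2/(2t_1)}.$$

So (4.5) holds with $K=c\ell\in[1,t_1]$.

We may take $A=CT^{1/8}t_1^N$, for which $I_Tt_1^2A^2\le CT$. Lemma 4.3 and (3.4) provide a feasible control with $G(u)\ge\Pi(b_*)-CT^N$. Together with Corollary 3.6, this proves (3.2).

For fixed $\kappa$,

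$$\Pi(b_*)=\frac12\int(T-\tau)_+\,dx+O(T^N)=\frac{\omega_N(2T-b_*)^{N+1}}{4(N+1)}+O(T^N),$$

and (3.3) follows. □

*Proof of Theorem 3.2.* The upper bound follows from Theorem 2.3(ii). Put $H=\max\{1,\operatorname{ess\,sup}\bar u\}$. For the lower bound we may assume $H<\min\{u_b,T^{N/2}\}$.

(i) *A larger class of competitors.* Let $u\ge0$ be bounded, and suppose that for some $\Lambda>0$

$$u-y_u\le\Lambda(\bar y-\bar u)\qquad\text{in }Q.\tag{4.10}$$

Then $(1-\varepsilon)\bar u+\varepsilon u$ is feasible for small $\varepsilon>0$. By convexity of $J$ and Corollary 3.6,

$$G(u)\le G(\bar u)\le\Pi(b_*)+CT^N.\tag{4.11}$$

We construct such a control with the parameters

$$t_0=(\log T)^2,\qquad t_1=4t_0,\qquad e^L=Ht_0^{\alpha+2},\qquad\Lambda=t_0^{\alpha+4},\qquad R=2t_0+3-L.$$

Notice that $L^2\le Ct_0$.

(ii) *Use of the slack.* On $(0,t_0)$, set $u=\Lambda(w_L-\bar u)_+$. Positivity of $S$ and (4.3) give

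$$y_u\ge\Lambda\big(S(w_L-\bar u)\big)_+=\Lambda(y_{w_L}-\bar y)_+\ge\Lambda(w_L-\bar y)_+.$$

This implies (4.10) on $(0,t_0)$.

At time $t_0$, the shell $R\le|x|\le R+1$ is the set where $1\le z-2+L\le2$. There (4.2) gives $w_L\ge ce^Lt_0^{-\alpha}=cHt_0^2$, whereas $\bar y\le1+Ht_0$. Hence $y_u(t_0)\ge\Lambda H$ on the shell.

(iii) *Transport to the leading edge.* Set $u=0$ on $(t_0,t_0+1)$. If $r=|x|-R\ge1$, the ball of radius $1/2$ around $(R+\frac12)x/|x|$ lies in the shell and within distance $r$ of $x$. By the Gaussian lower bound for the kernel,

$$y_u(x,t_0+1)\ge c_1\Lambda He^{-r^2/4}\qquad\text{for }r\ge1,$$

where $c_1>0$ depends only on $N$.

On $(t_0+1,t_1)$, we set $u=c_1e^{-1}\Lambda H\Phi$, where $\Phi$ is given by (4.1) with this $R$, $s=t-t_0$ and $\gamma\equiv1$. Lemma 4.1 yields $u\le y_u$ on this interval.

Here $r-2s=z+L-3$. At $t=t_1$ we have $4s=3t_1$, and therefore

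$$\frac{(z+L-3)^2}{4s}\le\frac{5z^2}{12t_1}+C.$$

If $z\ge-\alpha\log t_1$, then $\xi=z+L-2\ge1$, because $L\ge(\alpha+2)\log t_0$. At these points,

$$y_u\ge c\Lambda He^{-L}t_1^{-\alpha}e^{-z-5z^2/(12t_1)}\ge c\,t_0^{3/2}\,t_1^{-\alpha}(z+\alpha\log t_1)\,e^{-z-z^2/(2t_1)}.$$

Thus (4.5) holds with $K=t_0$. We extend $u$ by Lemma 4.3, and (4.10) then holds in all of $Q$.

(iv) *Comparison of the gains.* By (2.2), the constant $u_a$ satisfies $\|u_a\|_*\le C$. On $(0,t_0)$ we have $u\le\Lambda(w_L+|u_a|)$, and on $(t_0,t_1)$ we have $\|u(t)\|_*\le C\Lambda Ht_0^N$. By (4.3), we may take

$$A=C\Lambda e^Lt_0^N=CHt_0^{2N+8}.$$

Since $N\ge2$, this gives $I_Tt_1^2A^2\le CH^2(\log T)^{8N+37}$.

The delay of the competitor is $\alpha\log T-2\log\log T\le b_*-\log\log T$. Combining (3.4), (4.6) and (4.11), we arrive at

$$cT^N\log\log T\le CT^N+CH^2(\log T)^{8N+37}.$$

For large $T$, it follows that $H\ge T^{N/2}(\log T)^{-4N-19}>1$. In particular $H=\operatorname{ess\,sup}\bar u$. □

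## 5. Appendix – The mass ahead of the front.

We prove Lemma 3.5, writing $b=b_*$ and $k=(N-1)/2$.

(i) *Reduction to one dimension.* By (2.1) and reflection at the faces of the cube,

$$y\le C(1+t)^{-N/2}e^{t-|x|^2/(4(1+t))}\le Ce^{-z}.\tag{5.1}$$

Hence $v=(y-e^{t-2T})_+$ vanishes for $|x|\ge3T$. Since $\iint_Q(y_+-v)\le1$, it suffices to estimate $v$. Extended by zero, $v$ is a continuous weak subsolution of $\partial_tv-\Delta v=v$ in $\mathbb R^N\times(0,T)$.

Let $\hat v(r,t)$ be its mean over the sphere of radius $r$, and put

$$\rho(z,t)=e^{1/t}\,r^k\,e^z\,\hat v(r,t),\qquad r=2t+z,\quad t\ge1,\quad z\ge-t.$$

Since $-k(k-1)\le1/4$ and $r\ge t$, we have, weakly,

$$\rho_t-\rho_{zz}\le\Big(-\frac{k(k-1)}{r^2}-\frac1{t^2}\Big)\rho\le0.$$

By (5.1), $\rho\le Ct^{-1/2}e^{-cz^2/t}$. For $1\le\beta\le t$, this gives

$$F_\beta(t):=\int_{-\beta}^\infty(z+\beta)\rho(z,t)\,dz\le C(\beta+\sqrt t).\tag{5.2}$$

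We compare $\rho$ with the solution of the Dirichlet problem on $z>-\beta$ that has the same initial and boundary values. The Dirichlet kernel of the half-line at $(\xi,\xi',t)$ is at most $\xi\xi't^{-3/2}$, and its first moment in $\xi$ is $\xi'$. The boundary kernel $P(\xi,t)=\xi(4\pi t^3)^{-1/2}e^{-\xi^2/(4t)}$ satisfies $\int_0^\infty P\,dt=\int_0^\infty\xi P\,d\xi=1$. Thus, for $1\le\beta\le t'<t$ and $z>-\beta$,

$$\rho(z,t)\le\frac{z+\beta}{(t-t')^{3/2}}F_\beta(t')+\int_{t'}^tP(z+\beta,t-s)\,\rho(-\beta,s)\,ds,\tag{5.3}$$

$$F_\beta(t)\le F_\beta(t')+\int_{t'}^t\rho(-\beta,s)\,ds.\tag{5.4}$$

(ii) *The first moment.* We claim that

$$F_b(t_*)\le C\ell\qquad\text{for some }t_*\in[(\log T)^2,(\log T)^4].\tag{5.5}$$

If $u_b\ge T$, this is (5.2) with $t_*=(\log T)^2$.

Let $u_b<T$. Then $v\le1+u_bt\le2e^\ell t$ for $t\ge1$. Put $\beta_t=\ell+(N+3)\log t$. It follows that

$$\rho(z,s)\le Ct^{-2}\qquad\text{for }1\le s\le t,\quad-s\le z\le-\beta_t.$$

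Choose $C_1\ge2$ such that $\beta_t\le t/2$ for all $t\ge C_1\ell$. By (5.2) and (5.3) with $\beta=t'=\beta_t$,

$$\rho(z,t)\le C\beta_t(z+\beta_t)_+\,t^{-3/2}+Ct^{-2}\qquad\text{for }t\ge C_1\ell,\quad z\ge-t.\tag{5.6}$$

In particular, $\rho(-\ell,t)\le C\ell(1+\log t)^2t^{-3/2}$, which is integrable in $t$. Hence (5.2) and (5.4) give $F_\ell(t)\le C\ell$ for $t\ge C_1\ell$.

Now take $t_*=(\log T)^4$. The part of $F_b(t_*)$ from $z\ge b$ is at most $2F_\ell(t_*)$. By (5.6), the part from $|z|\le b$ is at most $C(\log T)^4t_*^{-3/2}\le C$. This proves (5.5).

(iii) *A set of small measure.* Put $d(t)=\alpha\log t-\log\ell-1$, so that $b-d(t)=1+\alpha\log(T/t)$. The part of $Z$ contained in

$$\{t\le2t_*,\ z\le0\}\cup\{t>2t_*,\ z\le-d(t)\}$$

has measure at most

$$Ct_*^{N+1}+CT^{N-1}\int_0^T(b-d(t))\,dt\le CT^N.$$

By the Cauchy–Schwarz inequality, it contributes at most $CT^{N/2}\|y\|_{L^2(Z)}$ to $\iint_Zv$. By (5.1), the set $\{t\le2t_*,\ z>0\}$ contributes at most $Ct_*^N$.

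(iv) *The leading edge.* Since $r\le3T$ on the support of $v$, the remaining contribution is at most

$$CT^k\int_{2t_*}^T\int_{-d(t)}^\infty e^{-z}\rho(z,t)\,dz\,dt.\tag{5.7}$$

We insert (5.3) with $t'=t_*$ and any $\beta\in[b-1,b]$. By (5.5), $F_\beta(t_*)\le C\ell$. Moreover, $\ell e^{d(t)}t^{-3/2}\le t^k$. The first term of (5.3) therefore contributes at most

$$CT^k\int_0^Tt^k\,(1+b-d(t))\,dt\le CT^{2k+1}=CT^N.$$

In the second term, we integrate first in $t$ and then over $z>-\beta$. Its contribution to (5.7) is at most

$$CT^ke^\beta\int_{t_*}^T\rho(-\beta,s)\,ds\le CT^k\int_{t_*}^T(2s-\beta)^k\,\hat v(2s-\beta,s)\,ds.$$

Finally, we average over $\beta\in(b-1,b)$. The spheres $|x|=2s-\beta$ lie in $Z$. By the Cauchy–Schwarz and Jensen inequalities, the average is at most

$$CT^{k+1/2}\|v\|_{L^2(Z)}\le CT^{N/2}\|y\|_{L^2(Z)}.$$

This completes the proof of Lemma 3.5. □
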